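# PLANAR PIECEWISE LINEAR EQUATIONS AND THE COMPLEXITY OF MONOTONE PATH FOLLOWING

Claude

*Autonomous unpublished manuscript*

A path-following method inverts a piecewise linear homeomorphism without ever reversing its homotopy parameter. We show that two variables suffice to make this task as hard as finding the end of an arbitrary unique path. For maps of a triangulated square whose vertex values are given by a Boolean circuit, inverting a homeomorphism onto a convex set is PromiseUEOPL-complete. Without that promise, and with ray termination allowed, the problem is complete for CLS = PPAD ∩ PLS if a cell of nonpositive determinant is accepted in place of a solution. It is UEOPL-complete if two points with the same image are accepted as well. We then treat explicitly given affine variational inequalities with matrix $M+UV^T$, where $M$ is positive definite and $U$ has $r$ columns, under the promise of unique solvability for all right-hand sides in $a+\operatorname{im}U$. These are solvable in polynomial time for $r=1$ and PromiseUEOPL-complete for $r=2$. The case of uniqueness for every right-hand side, which includes P-matrix complementarity, is not settled.

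*Key words.* Affine variational inequality, normal map, piecewise linear homeomorphism, path following, total search problem.

**1. Introduction.** Let $C$ be a polyhedral convex set in $\mathbb R^n$ and $A$ an $n\times n$ matrix. The affine variational inequality asks for $z\in C$ with

$$\text{(AVI)}\qquad \langle Az-a,\;z'-z\rangle\ge 0\quad\text{for all } z'\in C .$$

It is equivalent to the piecewise linear equation $A_C(x)=a$, where $A_C(x)=A\pi_C(x)+x-\pi_C(x)$ is the normal map and $\pi_C$ is the projection onto $C$. Cao and Ferris (1996) solve this equation by the scheme of Eaves (1976). They choose $e$ in the interior of the normal cone at an extreme point and follow the solutions of

$$A_C(x)=a+\mu e \tag{1}$$

from large $\mu$ to $\mu=0$.

Suppose that $A_C$ is coherently oriented, that is, its pieces have determinants of one nonzero sign. Then $\mu$ decreases monotonically (Cao and Ferris 1996, Theorem 2.3). Moreover $A_C$ is a homeomorphism (Robinson 1992), so (1) has no other solutions. Can these two properties be used to reach the end of the path without following it? In one variable they can, by bisection. We determine what each is worth in two variables.

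The answer is expressed by complexity classes. General path following corresponds to PPAD. Paths with a monotone parameter define EOPL, and the additional requirement of uniqueness defines UEOPL and its promise version PromiseUEOPL (Fearnley, Gordon, Mehta and Savani 2020). It is known that EOPL = CLS = PPAD ∩ PLS (Fearnley, Goldberg, Hollender and Savani 2023; Göös et al. 2022). Two-dimensional complete problems are known for PPAD (Chen and Deng 2009) and for CLS (Fearnley et al. 2023).

The class UEOPL contains the P-matrix linear complementarity problem. Fearnley et al. (2020) proved a discrete contraction problem complete for it, on cubes of unbounded dimension. They also showed that piecewise linear $\ell_p$-contractions are tractable in fixed dimension. Finding a natural complete problem is recorded as a major open question by Borzechowski and Weber (2023). We know of no earlier complete problem in fixed dimension.

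We show that inverting a piecewise linear homeomorphism of a square, given by a circuit, is such a problem. Hiding a path in the plane is a familiar device (Hirsch, Papadimitriou and Vavasis 1989; Hubáček and Yogev 2020), but those constructions do not provide homeomorphisms. One can obtain a homeomorphism by sliding points back along the hidden path. Evaluating that map, however, requires jumping exponentially far along the path. We replace the slide by a recursion that can be evaluated quickly. The recursion halves the path, as in the pebbling argument of Bennett (1989), which was brought to this subject by Bitansky, Paneth and Rosen (2015) and also underlies the reductions of Fearnley et al. (2020).

In §2 we define the planar problems and prove the upper bounds. In §3 we construct the homeomorphism, and in §4 we prove the completeness theorems. In §5 we return to (AVI) with explicit data and a matrix that is positive definite up to a term of rank two. We prove completeness under the promise of unique solvability on a plane of right-hand sides. In the hard instances this plane contains the whole ray in (1). The promise is weaker than coherent orientation of $A_C$ on all of $\mathbb R^n$. Three technical lemmas are collected in the appendix.

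Our notation is as follows. Norms are Euclidean, $s_+=\max\{s,0\}$, and $Q=[0,1]^2$. Rectangles are closed, parallel to the axes, and have nonempty interior. Numerical data are rational, and their size is their binary length. A map $g$ into $\mathbb R^2$ is *$\Lambda$-regular* on a convex set, where $\Lambda\ge1$, if it is continuously differentiable there, $\|Dg\|\le\Lambda$, $\det Dg\ge1/\Lambda$, and $Dg$ is $\Lambda$-Lipschitz.

**2. Path following in the plane.** A *line graph* is a directed graph on bit strings in which all indegrees and outdegrees are at most one. Each node has an integer height $h$, which increases strictly along arcs. Successors, predecessors and heights are given by circuits. A source has only an outgoing arc, and a sink has only an incoming arc. One source is given.

The following problems define the three classes under polynomial-time reductions (Fearnley et al. 2020).

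- EOPL: find a sink or another source.
- UEOPL: find a sink, another source, or two different arcs $p\to p'$ and $q\to q'$ that *overlap*, meaning that $[h(p),h(p'))$ meets $[h(q),h(q'))$.
- PromiseUEOPL: find the sink, given that the arcs form a single path.

One may assume, as those authors do, that $h\ge0$ and that the given source has height zero. For EOPL, attach a new source of very low height and translate $h$. For the other two problems, translate $h$ and delete the nodes of negative height. If this creates a source, then its outgoing arc or its deleted incoming arc overlaps the first arc of the given source.

Let $L\ge2$ be a power of two and $\delta=1/L$. Divide $Q$ into squares with corners $\delta(i,j)$. Cut each square along the diagonal from its corner with $i,j$ even to its corner with $i,j$ odd. This is the Union Jack triangulation.

DEFINITION 2.1. A *planar equation* consists of $L$, a Boolean circuit assigning a point of $\mathbb Z^2$ to each vertex, and a boundary edge called the start edge. The map $f:Q\to\mathbb R^2$ interpolates the vertex values affinely on each triangle. When the start edge is traversed counterclockwise, its image must pass from the open upper half-plane to the open lower half-plane through a point $(-\mu,0)$ with $\mu>0$. There are four kinds of answer:

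(a) a point $x$ with $f(x)=0$;

(b) a boundary point $x$, not on the start edge, with $f(x)=(-\mu,0)$ for some $\mu\ge0$;

(c) a triangle on which $\det Df\le0$;

(d) two distinct points with the same image.

Problem (OR) accepts (a), (b) and (c). Problem (INJ) accepts all four. Problem (HOM) asks for (a), under the promise that $f$ has positive determinants and is a homeomorphism onto a convex set with $0$ in its interior.

Answers (a) and (b) are the usual ends of a path, with (b) in the role of ray termination. Answer (c) refutes positive orientation, and (d) refutes injectivity.

PROPOSITION 2.2. *Problems* (OR), (INJ) *and* (HOM) *belong to* EOPL, UEOPL *and* PromiseUEOPL, *respectively.*

PROOF. Let the positive integer $H$ bound the coordinates of the vertex values in absolute value. Put $\epsilon=1/(4H)$ and $\eta=\epsilon/(4H^2)$. The line $\ell=\mathbb R\times\{\epsilon\}$ contains no vertex value.

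Suppose the image of an edge crosses $\ell$ and has vertical extent $k$, so that $1\le k\le2H$. The abscissa of the crossing is a multiple of $\epsilon/k$. The image also meets the horizontal axis, at a multiple of $1/k$ that differs from this abscissa by at most $1/(2k)$. Thus the start edge crosses $\ell$ at a negative abscissa, and any other boundary edge that does so yields (b).

Call a triangle positive if $\det Df>0$ on it. If the image of a positive triangle $\tau$ meets $\ell$, it does so in an interval of abscissas $[l_\tau,r_\tau]$ of length at least $\eta$. Call the edges corresponding to $l_\tau$ and $r_\tau$ its entry and exit. Adjacent positive triangles have images on opposite sides of their common edge. Hence the exit of one is the entry of the other.

Take as nodes the positive triangles meeting $\ell$ in this way with $l_\tau<0$, and let $h(\tau)=\lfloor l_\tau/\eta\rfloor$. If $r_\tau<0$, draw an arc to the neighbor across the exit, provided that neighbor exists and is positive. The triangle on the start edge either gives (c) or has the start edge as its entry. In the second case it is the given source, unless it has no outgoing arc.

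Any node without an outgoing arc gives an answer. If $r_\tau<0$, its exit gives (b) or (c). If $r_\tau\ge0$, then $f(\tau)$ contains $(0,\epsilon)$. This triangle is described by integer inequalities $\langle\alpha,y\rangle\ge\beta$ with $|\alpha_2|\le2H$. Each has $\beta\le1/2$, hence $\beta\le0$, and so $0\in f(\tau)$. Similarly, the entry of any other source gives (b) or (c).

If the arcs leaving $\tau$ and $\tau'$ overlap, with $h(\tau)\le h(\tau')$, then $l_\tau-\eta<l_{\tau'}<r_\tau$. The two open intervals therefore meet, and we obtain (d).

Finally, under the promise of (HOM) the intervals tile a single segment. The arcs then form one path, and only answer (a) exists. □

**3. A homeomorphism that hides a sequence.** Let $d\ge1$, $T=2^d$ and $m\ge8$. Fix any sequence of labels $p_0,\dots,p_{T-1}$ in $\{2,\dots,m-3\}$. We are given $p_0$ and may use two operations. A *test* takes $(t,p)$ and decides whether $p=p_t$. A *step* takes $(t,p_t)$ and returns $p_{t+1}$.

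For a rectangle $R$, let $R^\circ$ be the concentric rectangle scaled by $1-2/m$. Divide $R$ into $m$ equal horizontal strips, numbered from $0$. For rectangles $S,S'$ in the interior of $R$, Lemma A.1 provides a *push* $P[R;S,S']$. This is a diffeomorphism of the plane that maps $S$ onto $S'$ and fixes every point outside the interior of $R$.

We define a binary tree with nodes $\nu=(k,t,R)$ and root $(d,0,Q)$. Nodes with $k=0$ are leaves. For $k\ge1$, put $t'=t+2^{k-1}$ and let

- $R_0$ be the left half of $R$;
- $\Sigma$ be strip number $p_{t'}$ of $R$;
- $R_1$ be the right half of $\Sigma$.

The children of $\nu$ are $\nu_0=(k-1,t,R_0)$ and $\nu_1=(k-1,t',R_1)$. The last leaf below $\nu$ has time $t+2^k-1$. Denote its rectangle by $Z_\nu$.

Put $W=(R_0^\circ)^\circ$ and $S=(\Sigma\cap W)^\circ$. The intersection is a rectangle because $2\le p_{t'}\le m-3$. Let $g_\nu$ be the identity at a leaf, and otherwise set

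$$g_\nu=P[R;W^\circ,R^\circ]\circ P[W;S,W^\circ]\circ P[\Sigma;R_1^\circ,S]\circ g_{\nu_1}\circ g_{\nu_0}. \tag{2}$$

We call the pushes first, second and third in the order in which they act. Write $g$ for the map at the root.

LEMMA 3.1. *The map $g_\nu$ is a diffeomorphism, fixes every point outside the interior of $R$, and maps $Z_\nu^\circ$ onto $R^\circ$. Furthermore, $g$ is $\Lambda$-regular for a number $\Lambda$ that depends only on $d,m$ and has size polynomial in $d$ and $\log m$.*

PROOF. The first statement follows by induction. The map $g_{\nu_0}$ fixes $Z_\nu^\circ=Z_{\nu_1}^\circ$. The remaining four maps in (2) take it successively onto $R_1^\circ$, $S$, $W^\circ$ and $R^\circ$.

All the rectangles have corners in $\theta\mathbb Z^2$, where $\theta=(2m)^{-d}m^{-3}$. By Lemma A.1 all the pushes are $\Lambda_0$-regular, with $\Lambda_0$ a fixed power of $2/\theta$.

Nodes on the same level have rectangles with disjoint interiors. The product of their first pushes is therefore still $\Lambda_0$-regular, as are the products of their second and third pushes. Thus $g$ is a composition of $3d$ maps that are $\Lambda_0$-regular. By the chain rule we may take $\Lambda=3d\Lambda_0^{6d}$. □

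The next lemma is the reason for the construction. The first two pushes depend on $p_{t'}$, but each moves only points from which this label can be recovered.

LEMMA 3.2. *Given a rational $x\in Q$ and an integer $\beta\ge1$, one can compute $g(x)$ to within $2^{-\beta}$ using at most $2d$ tests and one step. The time is polynomial in $d$, $\log m$, $\beta$ and the size of $x$. If $g(x)\in Q^\circ$, one of the tests confirms $p_{T-1}$.*

PROOF. Boundary points are fixed, so let $x$ be interior. We first descend the tree. At a node $(k,t,R)$ with $k\ge1$ we know $p_t$. If $x$ is interior to $R_0$, move to $\nu_0$. If $x$ is interior to the right half of some strip, test the number of that strip at time $t'$, and move to $\nu_1$ if the test succeeds. In all other cases stop. On reaching a leaf with time $t<T-1$, take one step to obtain $p_{t+1}$.

The descent reaches every node whose rectangle contains $x$ in its interior. With Lemma 3.1, this proves the last assertion.

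Now ascend through the visited nodes, approximating $g_\nu(x)$ at each. The deepest node is a leaf, or both of its child maps fix $x$. At every other visited node, $w^*=g_{\nu_1}(g_{\nu_0}(x))$ is the value at the visited child. So at a node that is not a leaf we have an approximation $w$ to $w^*$. We keep its error below $\theta$.

If $w$ is interior to a strip of $R$, test the number of that strip at time $t'$. If $p_{t'}$ is now known, by this test or from the descent, apply the three pushes to $w$.

Suppose that $p_{t'}$ is not known. Then $w$ is not interior to $\Sigma$, so the first push fixes it. We claim that $w\notin W$. Otherwise $w^*\in R_0^\circ$, since $W$ has distance at least $\theta$ from the complement of $R_0^\circ$. The bijection $g_{\nu_1}$ fixes $R_0$ pointwise, so $g_{\nu_0}(x)=w^*$. Lemma 3.1 then gives $x\in Z_{\nu_0}^\circ$. Hence the descent reached the leaf with time $t'-1$ and obtained $p_{t'}$ by a step, a contradiction.

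Thus the second push also fixes $w$. The third push does not involve $p_{t'}$ and can be applied.

In both cases the three pushes have been evaluated exactly at $w$. We round the result and continue. Errors grow by a factor of at most $\Lambda_0^3$ at each level, so polynomially many digits suffice. □

Let $L$ be the least power of two with $L\ge20\Lambda^3$. At each interior vertex compute $g$ to within $\delta^2/2$ and round to a nearest point of $(\delta^2/2)\mathbb Z^2$. Leave the boundary vertices fixed. Let $\hat g$ be the interpolant, extended by the identity outside $Q$, and put

$$f=2L^2(\hat g-c),\qquad c=\left(\tfrac12,\tfrac{1+\delta}2\right). \tag{3}$$

This is a planar equation whose start edge runs from $(0,\frac12+\delta)$ to $(0,\frac12)$.

PROPOSITION 3.3. *The map $\hat g$ has positive determinants and is a homeomorphism of the plane taking $Q$ onto $Q$. If $\hat g(x)=c$, then the procedure of Lemma 3.2, applied to $x$, confirms $p_{T-1}$.*

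PROOF. The determinants are positive by Lemma A.2. In particular, the fibers of $\hat g$ are finite.

The local degree at a point $x$ counts the preimages near $x$ of any generic value close to $\hat g(x)$. Choosing that value in the image of an adjacent piece shows that the local degree is at least one. The local degrees over each fiber sum to one, because $\hat g$ is the identity outside $Q$. Hence $\hat g$ is bijective, and it is a homeomorphism taking $Q$ onto $Q$.

If $\hat g(x)=c$, Lemma A.2 gives $\|g(x)-c\|\le3\Lambda\delta\le3/20$. Therefore $g(x)\in Q^\circ$. □

**4. Completeness results.** We can now prove the main theorem.

THEOREM 4.1. *Problem* (HOM) *is* PromiseUEOPL-*complete, and problem* (INJ) *is* UEOPL-*complete. Both remain hard when $f$ agrees on the boundary of $Q$ with a positive multiple of a translation.*

PROOF. By Proposition 2.2 only hardness remains. Take a line graph with heights in $\{0,\dots,T-1\}$, where $T=2^d$, and with given source $p_0$ of height zero. Number its nodes within $\{2,\dots,m-3\}$, where $m\ge14d+8$.

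Say that $p$ is *accepted at time $t$* in either of two cases:

- there is an arc $p\to p'$ with $h(p)\le t<h(p')$;
- $p$ is a sink and $h(p)\le t$.

Implement a test by checking acceptance. Let a step return the successor of $p$ if that successor exists and has height $t+1$, and return $p$ otherwise. A step takes accepted pairs to accepted pairs.

A label accepted at time $T-1$ is a sink. Two labels accepted at the same time give a sink or a pair of overlapping arcs.

With these implementations, the computation of the vertex values in (3) runs in polynomial time on every line graph. If it learns two labels for one time, let it use the first. We thus obtain a planar equation in polynomial time, with the stated boundary values.

If the arcs form a single path, exactly one label is accepted at each time. Proposition 3.3 shows that the promise of (HOM) holds and that the zero of $f$ reveals the sink.

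Now let the graph be arbitrary, and take any answer to (INJ). It concerns at most two triangles. Repeat the computations at their vertices. For an answer of kind (a), also apply the procedure of Lemma 3.2 to the point $x$. These are at most seven runs, with at most $14d$ tests.

If the runs exhibit two labels accepted at the same time, we are done. Otherwise define a sequence $p'_0,\dots,p'_{T-1}$ as follows. If some label was seen to be accepted at time $t$, including $p_0$ and the results of steps, let $p'_t$ be that label. If not, let $p'_t$ be a label that was never tested.

Every test and step in the seven runs is consistent with this sequence. Hence $f$ agrees, on the triangles concerned, with the map (3) built from $p'$. Proposition 3.3 excludes answers (c) and (d), and the boundary values exclude (b). So the answer is of kind (a). By the same proposition, the run at $x$ confirmed a label at time $T-1$, and this label is a sink. □

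Orientation without injectivity leads to the larger class.

THEOREM 4.2. *Problem* (OR) *is* EOPL-*complete, and hence complete for* CLS = PPAD ∩ PLS.

PROOF. Take a line graph with nodes $0,\dots,N-1$, heights in $\{0,\dots,T-1\}$, and given source $0$ of height zero. Replace each arc $p\to p'$ by the path

$$(h(p),p)\to\dots\to(h(p')-1,p)\to(h(p'),p').$$

Sources and sinks are preserved. Every arc now has the form $(t,u)\to(t+1,v)$.

Let $\sigma(s)$ equal $0$ for $s\le0$, equal $3s^2-2s^3$ on $[0,1]$, and equal $1$ for $s\ge1$. Draw such an arc as the graph of

$$\gamma(x)=u+(N+v-u)\,\sigma(s-u)-N\sigma(s-N),\qquad s=(N+1)(x-t),$$

over $t\le x\le t+1$. The curve starts in row $u$, rises to row $N+v$ while $u\le s\le u+1$, and descends to row $v$ while $s\ge N$. Consecutive curves join with derivative zero.

Work on $[0,T]\times[y_0,y_0+2N+2]$, where $y_0\in[-2,-1]$ is chosen below. Define

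$$\vartheta(x,y)=\frac{y-1/4}{4N}+2\pi\sum_\gamma\sigma\bigl(2(y-\gamma(x))\bigr),\qquad g=(T+1-x)(\cos\vartheta,-\sin\vartheta).$$

The sum is over the arcs leaving layer $\lfloor x\rfloor$.

Terms equal to $0$ or $1$ do not affect $g$. Any other term has $y-\frac12<\gamma(x)<y$. It belongs to one of three arcs: the one still in its initial row at that height, the one now rising, or the one that has already risen and is at that height. One endpoint of each candidate can be read from $(x,y)$. Thus $g$ can be approximated in polynomial time.

Within a layer, $\|g\|\ge1$ and $\det Dg=(T+1-x)\,\partial_y\vartheta\ge1/(4N)$. Identify the rectangle affinely with $Q$, and use a mesh so fine that $y$ and every curve vary by less than $1/8$ on each triangle.

Suppose a triangle contains $(t,y)$, where $t$ is an integer and $0<t<T$. Only curves incident with the node $(t,\lfloor y+\frac14\rfloor)$ can contribute terms that are not constantly $0$ or $1$ there. Call the triangle *marked* if this node is a source or a sink. Otherwise the node has two curves that join smoothly, or none.

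Hence $g$ is $\Lambda$-regular on every unmarked triangle, with $\Lambda$ polynomial in $N$ and $T$. Choose $\delta\le1/(20\Lambda^3)$, also smaller than a sufficiently small constant multiple of $1/N$. Choose $y_0$ so that $(0,\frac14)$ is the midpoint of an edge. Approximate the vertex values to within $\delta^2$ and scale them to integers, as in §3.

At $(0,\frac14)$ we have $\vartheta=\pi$, and $\vartheta$ increases with $y$. The edge through this point is therefore a start edge.

By Lemma A.2, answers (a) and (c) occur only in marked triangles. These exhibit a sink or a new source.

It remains to consider (b). If a curve starting at $(0,u)$ with $u\ne0$ contributes a nonconstant term on a boundary edge, then $(0,u)$ is a new source. On all other boundary edges, $\vartheta$ agrees modulo $2\pi$ with a function taking values in $(-1,2\pi+1)$. This function equals $\pi$ only at $(0,\frac14)$.

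Take such an edge, other than the start edge. If it has a point with $|\vartheta-\pi|\ge2\pi/3$, then $\cos\vartheta\ge\frac12$ there. The interpolant then has positive first coordinate on the whole edge. Otherwise the values of $\vartheta$ at both endpoints lie on the same side of $\pi$, at distances between $\delta/(4N)$ and $2\pi/3$. The second coordinates then have the same strict sign, even after an error of $\delta^2$. In neither case does the edge give (b).

Every answer therefore solves the given instance of EOPL. Membership is Proposition 2.2, and the equality of classes is the result cited in §1. □

**5. Affine variational inequalities.** From now on there are no circuits in the input. We are given $a$, a nonempty set $C=\{z\mid Bz\ge b\}$, and a decomposition

$$A=M+UV^T. \tag{4}$$

Here $\langle z,Mz\rangle>0$ for $z\ne0$, and $U,V$ are $n\times r$ matrices with $\operatorname{rank}U=r$.

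DEFINITION 5.1. The problem is *regular relative to* (4) if (AVI) has exactly one solution for every right-hand side in $a+\operatorname{im}U$.

Every matrix has a decomposition (4) with $r=n$. In that case regularity says that $A_C$ is bijective, which is equivalent to coherent orientation (Robinson 1992).

Let $z(q)$ be the unique solution of the variational inequality with data $M,q,C$. Its optimality conditions form a monotone linear complementarity problem, so $z(q)$ can be computed in polynomial time (Kojima, Mizuno and Yoshise 1989). The map $z(\cdot)$ is continuous and piecewise affine. Each piece comes from a set of independent active constraints and has coefficients of polynomial size. Define

$$\Phi(\xi)=\xi+V^Tz(a+U\xi),\qquad \xi\in\mathbb R^r .$$

LEMMA 5.2. *The solutions of* (AVI) *with right-hand side $a+Uy$ correspond one to one to the solutions of $\Phi(\xi)=y$. Thus the problem is regular relative to* (4) *if and only if $\Phi$ is a homeomorphism.*

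PROOF. Put $\xi=y-V^Tz$. Then $Az-a-Uy=Mz-a-U\xi$, so $z$ is a solution exactly when $z=z(a+U\xi)$. A continuous bijection of $\mathbb R^r$ is a homeomorphism. □

The next theorem uses two known devices. Bisection for a term of rank one appears in Adsul et al. (2021). Circuits with maximum gates are encoded as complementarity problems in the PPAD-hardness proof of Mehta (2018). Section 3 supplies the uniqueness that is needed here.

THEOREM 5.3. *Consider* (AVI) *with explicit data* (4), *under the promise that it is regular relative to* (4).

(a) *For $r=1$ it can be solved in polynomial time.*

(b) *For $r=2$ it is* PromiseUEOPL-*complete.*

(c) *The hardness in* (b) *holds even if $C=\mathbb R^n_+$ and $\operatorname{im}U$ contains a given vector $e$ interior to the normal cone of $C$ at $0$. For this $e$, equation* (1) *has exactly one solution for each $\mu$.*

PROOF. For $r=1$ the function $\Phi$ is strictly monotone, and its zero is a rational number of polynomial size. Bisection followed by rounding with continued fractions finds it.

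We next prove membership for $r=2$. We use the standard size bounds for rational linear systems (Schrijver 1986). Let $\mathcal H$ be the family of all lines whose coefficients have size at most $\beta$. For a suitable polynomial bound $\beta$, both $\Phi$ and $\Phi^{-1}$ are affine on every region cut out by $\mathcal H$, with coefficients of polynomial size.

Given $\xi$, consider the triangle with vertices $\xi$, $\xi+(\epsilon,\epsilon^2)$ and $\xi+(\epsilon,2\epsilon^2)$. Its interior misses $\mathcal H$ for a small $\epsilon$ of polynomial size. Three evaluations therefore give an affine piece of $\Phi$ that is valid at $\xi$.

Using the piece at $\xi=0$, choose $y_0$ on no line of $\mathcal H$ with $\Phi^{-1}(y_0)$ known. Then choose $y_*=(\epsilon,\epsilon^2)$, with a new and sufficiently small $\epsilon$ of polynomial size. The point $y_*$ lies in a region whose closure contains $0$. It also avoids every line joining $y_0$ to an intersection point of $\mathcal H$.

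Hence the segment $[y_0,y_*]$ avoids those intersection points. There is a radius $\rho>0$ of polynomial size such that every open disc of radius $\rho$ centered on the segment meets at most one line of $\mathcal H$.

Divide the segment by equally spaced points $y_0,\dots,y_T=y_*$, and put $\xi_t=\Phi^{-1}(y_t)$. On the disc about $y_t$, the map $\Phi^{-1}$ consists of at most two invertible affine maps $\Psi_1,\Psi_2$. They are valid on the two relatively closed sides $D_1,D_2$ of the line.

Say the piece computed at $\xi_t$ is $\Psi_1^{-1}$, and put $\xi'=\Psi_1(y_{t+1})$. For a large $T$ of polynomial size, $y_{t+1}$ and $\Phi(\xi')$ both lie in the disc. If $\Phi(\xi')\in D_1$, then $\Psi_1(\Phi(\xi'))=\xi'$, so $\xi'=\xi_{t+1}$. Otherwise $y_{t+1}\notin D_1$, and the piece computed at $\xi'$ is $\Psi_2^{-1}$. Then $\xi_{t+1}=\Psi_2(y_{t+1})$.

The same procedure finds $\xi_{t-1}$, and a pair $(t,\xi_t)$ is recognized by evaluating $\Phi$. These pairs form a line graph with a single path and height $t$. Inverting the piece at $\xi_T$ gives $\Phi^{-1}(0)$. This proves membership.

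For hardness, take the homeomorphism $\hat g$ built in Theorem 4.1 from a single path. Lemma A.3 gives a network that computes $\hat g(x)-x$ on $Q$. We enlarge it to a network with input $\xi\in\mathbb R^2$. Begin with

$$u_1=(\xi_1+1)_+,\qquad u_2=(\xi_1)_+,\qquad u_3=(\xi_1-1)_+ .$$

Write $\omega$ for the expression $\xi_1+1-u_1$. It is nonpositive and vanishes when $\xi_1\ge-1$. Add the gates

$$u_4=(\xi_2+\omega)_+,\qquad u_5=(\xi_2-1+\omega)_+ .$$

The point $(u_2-u_3,\,u_4-u_5)$ always lies in $Q$, and it equals $\pi_Q(\xi)$ when $\xi_1\ge-1$. Feed this point to the network of Lemma A.3, adding $\omega$ to the argument of each of its gates. By induction these gates are bounded uniformly in $\xi$. The two output expressions $o_1,o_2$ are therefore bounded in absolute value by a computable $K$ of polynomial size.

Finish with the four gates

$$v_i^\pm=\bigl(\pm o_i-K(1-u_1+u_2)+\omega\bigr)_+,\qquad i=1,2.$$

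For $\xi_1\ge0$ we have $v^+-v^-=o=\hat g(\xi)-\xi$. For $-1\le\xi_1\le0$ we have $o=0$, and the four gates vanish. For $\xi_1<-1$ they vanish by the choice of $K$. Hence $v^+-v^-=\hat g(\xi)-\xi$ on the whole plane.

Collect all the gates in a vector $u(\xi)\in\mathbb R^n$. It is the unique solution of

$$u=(Gu+E\xi+k)_+ , \tag{5}$$

where $G$ is strictly lower triangular. The matrix $E$ has rank two, and its first column consists of ones. Define $V$ by $V^Tu=v^+-v^-$.

Let $\Delta=\operatorname{diag}(\kappa^2,\kappa^4,\dots,\kappa^{2n})$. For a small $\kappa>0$ of polynomial size, $\|\Delta^{1/2}G\Delta^{-1/2}\|<1$. Then $M=\Delta(I-G)$ is positive definite. Put

$$U=\Delta E,\qquad a=\Delta k+Uc,\qquad C=\mathbb R^n_+ ,$$

with $c$ as in (3). Equation (5) says that $u$ and $Mu-\Delta k-U\xi$ are nonnegative and complementary. Therefore $z(a+U\xi)=u(\xi+c)$, and

$$\Phi(\xi)=\hat g(\xi+c)-c .$$

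By Proposition 3.3 and Lemma 5.2, the promise holds and the solution reveals the sink. Finally, $e=-U(1,0)^T$ has strictly negative entries, so it is interior to the normal cone of $C$ at $0$. □

**6. Conclusions.** For piecewise linear equations given by circuits, two variables capture both abstract forms of monotone path following. Orientation gives exactly CLS, and orientation together with injectivity gives exactly UEOPL.

For explicit affine variational inequalities, a homotopy with one solution for each value of its parameter can hide any problem in PromiseUEOPL. This happens already at rank two from a positive definite matrix.

Our instances are controlled only on a plane of right-hand sides. We have not proved hardness for globally coherently oriented normal maps or for P-matrices. Unless PromiseUEOPL is solvable in polynomial time, a polynomial algorithm for those problems must use more than uniqueness along the ray in (1), or on a plane containing it.

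**Appendix A. Pushes, interpolation and networks.** We prove the three technical lemmas used above.

LEMMA A.1. *Let $R\subset Q$ be a rectangle containing the rectangles $S,S'$ in its interior, and let all three have corners in $\theta\mathbb Z^2$. There is a diffeomorphism $P[R;S,S']$ of the plane that maps $S$ onto $S'$ and fixes every point outside the interior of $R$. It is $\Lambda_0$-regular, with $\Lambda_0$ a fixed power of $2/\theta$, and it can be evaluated exactly in polynomial time.*

PROOF. Write $R=I_1\times I_2$, $S=J_1\times J_2$ and $S'=J_1'\times J_2'$. Put $\rho=\theta^2/4$. The increasing affine map $\lambda$ of $J_1$ onto $J_1'$ has slope in $[\theta,1/\theta]$.

Let $\varphi_0$ be the continuous function that equals the identity within distance $\rho$ of the complement of $I_1$, equals $\lambda$ within distance $\rho$ of $J_1$, and is affine on the two remaining intervals. These intervals and their images have lengths in $[\theta/2,1]$. So all slopes of $\varphi_0$ lie in $[\theta/2,2/\theta]$.

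Let $\varphi(s)$ be the mean of $\varphi_0$ over $[s-\rho,s+\rho]$. Then $\varphi=\lambda$ on $J_1$, and $\varphi$ is the identity outside the interior of $I_1$. Its derivative lies in $[\theta/2,2/\theta]$ and is $4\theta^{-3}$-Lipschitz.

Let $\chi$ equal $1$ on $J_2$ and $0$ outside $I_2$, joined by rescaled copies of $3s^2-2s^3$. The map

$$(x_1,x_2)\mapsto\bigl(x_1+\chi(x_2)(\varphi(x_1)-x_1),\;x_2\bigr)$$

is an increasing bijection on each horizontal line. Its determinant is $1-\chi+\chi\varphi'\ge\theta/2$, and it takes $S$ onto $J_1'\times J_2$.

Follow it by the analogous vertical map, which takes $J_1'\times J_2$ onto $S'$. Both maps are piecewise polynomial of fixed degree, and the stated bounds follow from the chain rule. □

LEMMA A.2. *Let $g$ be $\Lambda$-regular on a triangle of the triangulation, with $\delta\le1/(20\Lambda^3)$. Let $\hat g$ be affine and within $\delta^2$ of $g$ at the vertices. Then $\det D\hat g>0$, and $\|\hat g(x)-g(x')\|\le3\Lambda\delta$ for all $x,x'$ in the triangle.*

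PROOF. Each vertex value of $\hat g$ is within $\sqrt2\Lambda\delta+\delta^2\le3\Lambda\delta$ of $g(x')$. Convexity gives the second assertion.

The columns of $D\hat g$ are difference quotients along the two legs of the triangle. Each is within $(\sqrt2\Lambda+2)\delta$ of the corresponding column of $Dg(x')$. Thus $\|D\hat g-Dg(x')\|\le5\Lambda\delta$, and

$$\det D\hat g\ge\Lambda^{-1}-10\Lambda^2\delta-25\Lambda^2\delta^2>0 .\qquad\square$$

A *network* is a sequence of gates, each the positive part of an affine function of the inputs and the earlier gates. Its outputs are affine functions of the inputs and the gates. Networks can compute minima, maxima and absolute values.

LEMMA A.3. *Suppose the vertex values of a map on the triangulated square are integers computed by a Boolean circuit, divided by a given common denominator. A network computing the interpolant on $Q$ can be constructed in polynomial time.*

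PROOF. Rescale the square to $[0,L]^2$, where $L=2^b$. For one coordinate $x$, put

$$t_{b+1}=x,\qquad t_j=|t_{j+1}-2^j|\quad(j=b,\dots,0).$$

These formulas make sense on $[0,2L]$. Each $t_j$ is $1$-Lipschitz, and $s=1-t_0$ is the distance from $x$ to $2\mathbb Z$.

Let $o$ and $e$ be the odd and even ends of a unit interval containing $x$. For $1\le j\le b$, let the bit $\gamma_j(o)$ indicate whether $t_{j+1}(o)>2^j$. Since $t_1(o)=1$, these bits determine $o$ in polynomial time. The integer $t_{j+1}(o)-2^j$ is odd, and $|x-o|=1-s$. Therefore

$$\min\{s,\,(t_{j+1}-2^j)_+\}=s\,\gamma_j(o).$$

The same formulas applied to $x+1$ compute $(1-s)\gamma_j(e+1)$.

Now use both coordinates. Put $s^{(0)}=1$, $s^{(1)}=\max\{s_1,s_2\}$, $s^{(2)}=\min\{s_1,s_2\}$ and $s^{(3)}=0$. In a triangle containing the input, the vertex $v^k$ with exactly $k$ odd coordinates has barycentric weight $w_k=s^{(k)}-s^{(k+1)}$. Its odd coordinates are those with the $k$ largest values of $s_i$.

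For a bit $\gamma$, consider

$$\min\{w_k,\,(s_i\gamma-s^{(k+1)})_+\}\qquad\text{and}\qquad \min\{w_k,\,((1-s_i)\gamma-1+s^{(k)})_+\}.$$

The first expression equals $w_k\gamma$ if $v_i^k$ is odd, and is zero otherwise. The second equals $w_k\gamma$ if $v_i^k$ is even, and is zero otherwise. Use $\gamma=1$ and $\gamma=\gamma_j(o_i)$ in the first, and $\gamma=\gamma_j(e_i+1)$ in the second. This produces $w_k$ times each bit of a string from which $v^k$ can be decoded.

Any Boolean circuit can be simulated on bits multiplied by $w_k$: conjunction is the minimum, and negation is subtraction from $w_k$. Simulate the decoder followed by the given circuit, writing each output as a difference of nonnegative binary integers. A linear combination of the resulting wires is $w_k$ times the value at $v^k$. The sum over $k=0,1,2$ is the interpolant. □
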